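# EXACT CONVEX PENALTY MINIMIZATION WITHOUT A PENALTY PARAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical exact penalty function of a convex program is exact only when its parameter exceeds a threshold, which is usually unknown. We show that under the Slater constraint qualification the parameter can be eliminated without losing convexity. For a program in $n$ variables we give an explicit convex function of $2n+2$ variables, two of them restricted to be positive, whose minimizers yield precisely the solutions of the program. It uses the values of the data at two points. It requires no Slater point, no bound of any kind, no differentiability and no assumption of solvability. If a strict upper bound on the minimum value is known, $2n$ free variables suffice for programs with a nonempty bounded solution set.

We also show that additional variables are needed. Suppose that $n\ge3$ and that a deterministic procedure evaluates a convex exact penalty function in the original variables for all smooth Slater programs in a fixed cube. Then a single function value requires, in the worst case, order $n\log(1/r)$ evaluations of the data as $r\to0$, where $r$ is the side of a cube contained in the feasible set. This holds even if all derivatives are supplied, and it matches the cost of a complete phase I. For formulas that depend monotonically on constraint values, $2n$ variables are necessary and the Slater qualification cannot be dropped.

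AMS Subject Classifications: 90C25, 90C30, 90C60

Key Words: Convex programming, exact penalty functions, big-M method, oracle complexity

## 1. Introduction

Our subject is the problem

$$(1.1)\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\ \ x\in X$$

in which $f:R^n\to R$ and the components of $g:R^n\to R^m$ are convex, and $X$ is a nonempty closed convex set. The set $X$ holds any constraints that are not to be penalized, and the principal case is $X=R^n$. We write $f^*$ for the infimum in (1.1). The Slater constraint qualification is

$$(1.2)\qquad g(x^1)<0\quad\text{for some } x^1\in X.$$

The exact penalty method replaces (1.1) by one minimization over $X$ of the convex function

$$(1.3)\qquad P(x,\alpha):=f(x)+\alpha\, e g(x)_+ .$$

For a solvable program with $X=R^n$, Zangwill [19] showed that the two problems have the same solutions when

$$(1.4)\qquad \alpha\ge\frac{f(x^1)-f^*+1}{\min_i\,(-g_i(x^1))}.$$

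The sharp threshold is the least $\infty$-norm of an optimal multiplier [2, 11, 14]; see [3] for a survey. Mangasarian [14, Theorem 3.1] proved that one minimization is sufficient even when (1.1) is not assumed to be solvable. His theorem uses differentiability, a bound on $\nabla f$, a relaxed Slater qualification and an asymptotic constraint qualification. He applied it to the big-M method, and noted that its threshold is hard to compute.

Thus one minimization solves (1.1) only after a suitable $\alpha$ has been found. The known ways around this difficulty ask for something else.

- The bound (1.4) and the radial reformulations [9, 16] start from a strictly feasible point.
- The function $\max\{f-f^*,g_1,\dots,g_m\}$ requires $f^*$. Without it, one is led to a sequence of problems [13].
- Self-dual embeddings [18] use an explicit dual. Their extension to nonlinear data in [1] is a monotone complementarity problem.
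- The smooth exact penalty functions of [7, 12] still have thresholds (see also [6]), and are not convex in general.

One can also treat the point $x^1$ in a bound such as (1.4) as a variable. Substituting the bound into (1.3), however, destroys convexity.

Our main purpose is to show that the parameter can be removed while convexity is kept. Suppose first that a number $c>f^*$ is known. Put

$$(1.5)\qquad h(y):=\max\{f(y)-c,\ g_1(y),\dots,g_m(y)\},$$

$$(1.6)\qquad E(x,y):=f(x)-c+h(y)+\sqrt{(f(x)-c)^2+h(y)^2}+e g(x)_+ .$$

This function is jointly convex, and its penalty term has coefficient one. Theorem 2.2 shows that under (1.2) the $x$-part of every minimizer of $E$ solves (1.1), however large the multipliers may be. The variable $y$ carries out phase I. The square root lowers the weight of the objective by an amount determined by the slack at $y$, and this makes the unit penalty exact. Theorem 3.1 removes $c$ as well, at the price of two positive variables.

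Our second purpose is to determine which features of this construction are forced. Theorem 4.1 concerns convex exact penalty functions of $x$ alone, computed by arbitrary deterministic procedures with access to all derivatives of the data. For $n\ge3$, one value of such a function costs in the worst case as much as a complete phase I. In particular, no formula with a bounded number of evaluations will do. Theorem 4.2 concerns the narrower class of formulas that are monotone in the constraint values, which contains (1.3) and both of our functions. In that class $2n$ variables are necessary and (1.2) cannot be dropped. We do not know whether general procedures with a bounded number of evaluations can succeed with more than $n$ but fewer than $2n$ variables. Table 1 compares the results.

| Result | Known in advance | Variables | Evaluations per function value |
|---|---|---|---|
| [19], [11], [14] | A threshold for $\alpha$ | $n$ | 1 |
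| Theorem 2.2 | A number $c>f^*$ | $2n$ | 2 |
| Theorem 3.1 | Nothing | $2n+2$ | 2 |
| Theorem 4.1 ($n\ge3$) | A cube containing the feasible set | $n$ | Order $n\log(1/r)$, necessary and sufficient |

Table 1: Convex functions whose minimizers solve convex programs satisfying (1.2). In the last row the feasible set contains a cube of side $r$, and $r$ is not known in advance.

The relaxed Slater qualification of [14] allows linear constraints that cannot be satisfied strictly. It becomes (1.2) when those constraints are placed in $X$. Section 5 applies the results to obtain a big-M method in which no M appears.

The construction uses Zangwill's device of moving toward a Slater point [19], the Fischer–Burmeister function of complementarity theory [8] and its $p$-norm version [5], and a projective change of variables [4, 9]. The proof of Theorem 4.1 combines resisting oracles in the manner of [15] with a Baire category argument.

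A word on notation. Scalar products are written by juxtaposition, $e$ is a vector of ones, and $v_+$ has components $\max\{v_i,0\}$. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. A vector function is called convex if its components are convex. Boxes and cubes are closed, have nonempty interior, and have sides parallel to the axes.

## 2. Exact Penalty Characterization Given an Upper Bound on the Minimum Value

Fix $p\in(1,\infty)$; the choice $p=2$ gives (1.6). Define

$$(2.1)\qquad \omega(a,b):=a+b+(|a|^p+|b|^p)^{1/p},\qquad \gamma:=2-2^{1/p}\in(0,1).$$

The function $\omega$ is convex on $R^2$. Away from the origin,

$$(2.2)\qquad \frac{\partial\omega}{\partial a}=1+\operatorname{sign}(a)\left(\frac{|a|}{(|a|^p+|b|^p)^{1/p}}\right)^{p-1}.$$

By symmetry, $\omega$ is therefore nondecreasing in each argument, and strictly increasing in either argument when the other is nonzero. Moreover

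$$(2.3)\qquad \omega(a,b)\ge\max\{a,b\},\qquad \omega(-\sigma,-\sigma)=-\gamma\sigma\quad(\sigma\ge0).$$

The following lemma will be used twice.

**2.1 Lemma** Let $W$ be a nonempty convex set. Let $\varphi:W\to R$, $\psi:W\to R^k$ and $h:W\to R$ be convex, with $h\ge\varphi$ and $h\ge\psi_i$ for all $i$. Define

$$(2.4)\qquad E(x,y):=\omega(\varphi(x),h(y))+e\psi(x)_+,\qquad (x,y)\in W\times W,$$

and let $h^*:=\inf_W h$ and $\varphi^*:=\inf\{\varphi(x)\mid x\in W,\ \psi(x)\le0\}$.

(a) $E$ is convex, and $\inf E<0$ if and only if $h^*<0$.

(b) Let $h^*<0$. Then $(\bar x,\bar y)$ minimizes $E$ if and only if $\bar x$ minimizes $\varphi$ over $W$ subject to $\psi\le0$, and $\bar y$ minimizes $h$ over $W$.

(c) Let $\varphi^*$ be finite, let $E(x,y)<0$, and put $\delta:=E(x,y)-\inf E$. Then

$$(2.5)\qquad e\psi(x)_+\le\frac{\delta}{\gamma},\qquad \varphi(x)-\varphi^*\le\frac{2\delta}{\gamma}\left(\frac{\varphi^*}{h^*}\right)^p .$$

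**Proof** (a) A nondecreasing convex function of convex functions is convex, so $E$ is convex. By (2.3),

$$(2.6)\qquad E(x,y)\ge\max\{\varphi(x),h(y)\}.$$

If $h(y)<0$, then $\psi(y)<0$ and $\varphi(y)\le h(y)$, so that

$$(2.7)\qquad E(y,y)=\omega(\varphi(y),h(y))\le\gamma h(y)<0.$$

These two inequalities give (a).

We next establish the inequality on which (b) and (c) depend. Call a point $x\in W$ feasible if $\psi(x)\le0$. Let $h(y)=-\sigma<0$, let $x\in W$, and put

$$v:=e\psi(x)_+,\qquad \hat x:=\frac{\sigma x+vy}{\sigma+v}.$$

Since $\psi_i(x)\le v$ and $\psi_i(y)\le-\sigma$, the point $\hat x$ is feasible. The function $u:=\omega(\varphi(\cdot),-\sigma)$ is convex. It satisfies $u(x)\ge-\sigma$ by (2.3), and $u(y)\le-\gamma\sigma$ by (2.7). Hence

$$u(\hat x)\le u(x)+\frac{v}{\sigma+v}\,(u(y)-u(x))\le u(x)+(1-\gamma)v .$$

As $E(\hat x,y)=u(\hat x)$ and $E(x,y)=u(x)+v$, we obtain

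$$(2.8)\qquad E(\hat x,y)\le E(x,y)-\gamma\, e\psi(x)_+ .$$

The constant $\gamma$ does not depend on $\sigma$.

(b) (Sufficiency of minimizing $E$) Let $(\bar x,\bar y)$ minimize $E$. By (a) and (2.6), both $\varphi(\bar x)$ and $h(\bar y)$ are negative. By (2.8), $\bar x$ is feasible. For feasible $x$ we have $E(x,\bar y)=\omega(\varphi(x),h(\bar y))$, which is strictly increasing in $\varphi(x)$. Therefore $\varphi(\bar x)=\varphi^*$. Likewise $E(\bar x,y)$ is strictly increasing in $h(y)$, so $h(\bar y)=h^*$.

(Necessity) Let $\bar x$ be feasible with $\varphi(\bar x)=\varphi^*$, and let $h(\bar y)=h^*$. Since $\bar y$ is feasible,

$$E(\bar x,\bar y)=\omega(\varphi^*,h^*)\le E(\bar y,\bar y)<0.$$

If $h(y)\ge0$, then $E(x,y)\ge0$ by (2.6). If $h(y)<0$, then (2.8) gives $E(x,y)\ge E(\hat x,y)\ge\omega(\varphi^*,h^*)$. Thus $(\bar x,\bar y)$ minimizes $E$.

(c) By (2.6), $h(y)<0$, and the first inequality of (2.5) follows from (2.8). Every point at which $h$ is negative is feasible, and $h\ge\varphi$. Hence $\varphi^*\le h^*<0$. Continuity of $\omega$ gives $\inf E\le\omega(\varphi^*,h^*)$. By monotonicity and convexity,

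$$\delta\ \ge\ \omega(\varphi(x),h^*)-\omega(\varphi^*,h^*)\ \ge\ \frac{\partial\omega}{\partial a}(\varphi^*,h^*)\,(\varphi(x)-\varphi^*).$$

Put $\kappa:=(h^*/\varphi^*)^p\in(0,1]$. By (2.2) the derivative equals $1-(1+\kappa)^{1/p-1}$. This is a concave function of $\kappa$ with value $0$ at $0$ and value $\gamma/2$ at $1$. It is therefore at least $\gamma\kappa/2$, which gives the second inequality. □

**2.2 Theorem** (Exact penalty characterization with unit weight) Let $f$ and $g$ be convex on $R^n$, let (1.2) hold, and let $c>f^*$. With $h$ given by (1.5), the function

$$(2.9)\qquad E(x,y):=\omega(f(x)-c,\ h(y))+eg(x)_+$$

is finite and convex on $R^{2n}$. A pair $(\bar x,\bar y)$ minimizes $E$ over $X\times X$ if and only if $\bar x$ solves (1.1) and $\bar y$ minimizes $h$ over $X$. Such a $\bar y$ exists whenever the solution set of (1.1) is nonempty and bounded.

**Proof** There is a feasible point at which $f<c$. Moving it slightly toward $x^1$ gives a point of $X$ at which $h<0$. Now apply Lemma 2.1 with $W=X$, $\varphi=f-c$ and $\psi=g$. Convexity on $R^{2n}$ is part (a) with $W=R^n$.

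If the solution set is nonempty and bounded, then every level set of $f$ on the feasible set is bounded [17, Corollary 8.7.1]. Hence $\{y\in X\mid h(y)\le0\}$ is compact, and $h$ attains its minimum. □

Solvability is not assumed in the sufficiency part. Nor must the hypotheses (1.2) and $c>f^*$ be checked beforehand, since by Lemma 2.1(a) they hold exactly when $E$ takes a negative value on $X\times X$.

Lemma 2.1(c) also covers inexact minimization.

**2.3 Corollary** Under the hypotheses of Theorem 2.2, let $f^*$ be finite and put $\bar\alpha:=(c-f^*)/(-\inf_X h)$. If $x,y\in X$, $E(x,y)<0$ and $E(x,y)\le\inf_{X\times X}E+\delta$, then

$$eg(x)_+\le\delta/\gamma,\qquad f(x)-f^*\le 2\bar\alpha^{\,p}\,\delta/\gamma .$$

The number $\bar\alpha$ is a threshold of the type (1.4). It governs the accuracy obtained from an approximate minimizer, but it is not needed to write down $E$. For comparison, when (1.3) is scaled to have unit penalty weight, an error $\delta$ permits an objective error $\alpha\delta$. Here the exponent $1$ is replaced by $p$, which may be taken as close to $1$ as desired at the cost of a smaller $\gamma$.

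## 3. Exact Penalty Characterization Without A Priori Information

We now remove the number $c$. Minimizing $f(x)$ is the same as maximizing $s>0$ subject to $s\exp f(x)\le1$. In the variables $(\xi,s)=(sx,s)$ this is again a convex program, and zero is a strict upper bound for its objective $-s$. Let

$$W:=\{(\xi,s)\in R^n\times R\mid s>0,\ \xi/s\in X\}.$$

When $X=R^n$, this is an open halfspace. For $(\xi,s)$ and $(\eta,t)$ in $W$ define

$$(3.1)\qquad H(\eta,t):=\max\Big\{-t,\ \ \max_i\, t g_i(\eta/t),\ \ t\exp f(\eta/t)+\|\eta\|-1\Big\},$$

$$(3.2)\qquad \hat E(\xi,s,\eta,t):=\omega\big(-s,\ H(\eta,t)\big)+s\,eg(\xi/s)_++\big(s\exp f(\xi/s)-1\big)_+ .$$

**3.1 Theorem** (Parameter-free exact penalty characterization) Let $f$ and $g$ be convex on $R^n$. Then $\hat E$ is convex on $W\times W$, and the following hold.

(a) If (1.2) holds, then $\inf\hat E<0$, and $\bar x$ solves (1.1) if and only if $\bar x=\bar\xi/\bar s$ for some minimizer $(\bar\xi,\bar s,\bar\eta,\bar t)$ of $\hat E$. At every minimizer, $f^*=-\ln\bar s$.

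(b) If (1.2) fails, then $\inf\hat E=0$. The infimum is attained if and only if (1.1) is feasible.

In particular, with no assumption other than convexity, every minimizer at which $\hat E$ is negative yields a solution of (1.1).

**Proof** The set $W$ is convex, and the perspective $s\,u(\xi/s)$ of a convex function $u$ is convex for $s>0$. Thus Lemma 2.1 applies with

$$\varphi(\xi,s)=-s,\qquad \psi(\xi,s)=\big(s\,g(\xi/s),\ s\exp f(\xi/s)-1\big),\qquad h=H,$$

and (2.4) becomes $\hat E$. The constraints $\psi\le0$ say that $x=\xi/s$ is feasible for (1.1) and that $s\le\exp(-f(x))$. Consequently the minimizers of $\varphi$ subject to $\psi\le0$ are exactly the points

$$(3.3)\qquad(\bar s\bar x,\ \bar s),\qquad \bar x\text{ a solution of (1.1)},\quad \bar s=\exp(-f(\bar x)).$$

(a) For small $t>0$ we have $H(tx^1,t)<0$. Fix such a $t$ and call this value $-\sigma$. By Lemma 2.1(a), $\inf\hat E<0$.

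(Sufficiency) By Lemma 2.1(b), the part $(\bar\xi,\bar s)$ of any minimizer has the form (3.3).

(Necessity) By Lemma 2.1(b) and (3.3), it is enough to show that $H$ attains its minimum on $W$. If $H(\eta,t)\le-\sigma$, then $t\ge\sigma$ and $\|\eta\|\le1$. Hence $\|\eta/t\|\le1/\sigma$, and

$$t\le\exp(-f(\eta/t))\le\max_{\|y\|\le1/\sigma}\exp(-f(y)).$$

The nonempty set $\{(\eta,t)\in W\mid H(\eta,t)\le-\sigma\}$ is therefore bounded. It is closed, because $t\ge\sigma$ on it, $X$ is closed and $H$ is continuous. So $H$ attains its minimum.

(b) Now $\max_i g_i\ge0$ on $X$. Thus $H\ge0$, and $\hat E\ge0$ by (2.6). For any $x\in X$ and all small $t>0$ we have $H(tx,t)=t\max_i g_i(x)$. It follows that $\hat E(tx,t,tx,t)\to0$ as $t\downarrow0$. If $x$ is feasible, this value equals $0$ for small $t$.

Conversely, all three terms of (3.2) are nonnegative in the present case. If $\hat E$ vanishes, then its second term vanishes, and $\xi/s$ is feasible. □

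The proof uses only the facts that $\exp$ is positive, convex and strictly increasing. Any function with these properties, such as $a\mapsto a+\sqrt{a^2+1}$, can take its place, with the corresponding change in the formula for $f^*$.

## 4. Limits on Penalty Functions Without a Parameter

We first ask whether the second point can be avoided by a more ingenious function of $x$ alone. We allow that function to be defined by any deterministic computation. Its minimum value need not be related to $f^*$.

Let $n\ge3$, $m=1$ and $X=R^n$, and fix $f(x):=(x_1-1)^2$. Let $\mathcal G$ be the class of infinitely differentiable convex functions $g:R^n\to R$ that satisfy (1.2) and whose feasible sets lie in $[-2,2]^n$.

A *penalty procedure* receives $x\in R^n$ and queries finitely many points. Each query may depend in any way on $x$ and on the earlier answers. The answer consists of the value and all derivatives of $g$ at the queried point. The procedure then returns a real number $P_g(x)$. We call the procedure *convex and exact* if, for every $g\in\mathcal G$, the function $P_g$ is convex on $R^n$ and its minimizers are exactly the solutions of (1.1).

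For $0<r\le1$, let $k(r)$ be the supremum of the number of queries, taken over all $x$ and all $g\in\mathcal G$ whose feasible sets contain a cube of side $r$.

**4.1 Theorem** (Cost of convex exact penalties in the original variables) Let $n\ge3$. Every convex and exact penalty procedure satisfies

$$(4.1)\qquad \liminf_{r\downarrow0}\ \frac{k(r)}{\ln(1/r)}\ \ge\ \frac{n-2}{\ln3}.$$

There is such a procedure with $k(r)\le2.2\,n\ln(4/r)+2$.

By contrast, the function (1.6) with $c=10$ handles all of $\mathcal G$ with two values of $g$.

**Proof** (Upper bound) Start with the cube $[-2,2]^n$ and query the centroid $y$ of the current body. If $g(y)\ge0$, then $\nabla g(y)\ne0$ by (1.2). Intersect the body with the halfspace $\nabla g(y)(x-y)\le0$, which contains the feasible set, and repeat.

By Grünbaum's theorem [10], a cut through the centroid leaves at most the fraction $1-\exp(-1)$ of the volume. After at most $2.2\,n\ln(4/r)$ cuts we therefore find a point $y$ with $g(y)<0$. This point does not depend on the input $x$. Now query $x$ and return (1.3) with $\alpha=(f(y)+1)/(-g(y))$. Since $f^*\ge0$, this value satisfies (1.4).

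(Lower bound) Suppose that a convex and exact procedure violates (4.1). Put $d:=n-2$ and write $x=(x_1,x_2,x')$ with $x'\in R^d$. Steps 1 and 2 show that we can make the procedure stop without ever showing it a strictly feasible point. Steps 3 to 5 combine several such runs into a contradiction.

*Step 1: Polyhedral answers.* A *family* is a finite set $\mathcal L$ of affine functions with rational coefficients that contains $\ell_0(x):=-x_2$ and the functions $\pm x_i-2$. Let $M$ denote its pointwise maximum. A member *leads* at a point if it is strictly greater there than every other member.

A *position* is a triple $(\mathcal L,Q,T)$ in which $\mathcal L$ is a family and

- $Q$ is a compact set, at each point of which some member leads and is positive;
- $T$ is a compact convex subset of $\{x_2\ge0\}$, on which all members other than $\ell_0$ are negative.

In a position, $\ell_0$ leads on $T\cap\{x_2=0\}$, and $M<0$ on $T\cap\{x_2>0\}$. We need two facts.

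(A) *Take a family, finitely many points at each of which some member leads, and a nonempty compact subset of $\{M<0\}$. Then some $g\in\mathcal G$ equals $M$ near those points and is negative on that subset.*

To see this, convolve $M$ with an even, infinitely differentiable probability density of small support. The result $g$ is smooth and convex, and it tends to $M$ uniformly as the support shrinks. It equals $M$ near the given points, because the convolution reproduces affine functions. Also $g\ge M$ by Jensen's inequality, so its feasible set lies in $\{M\le0\}\subset[-2,2]^n$.

(B) *Let $(\mathcal L,Q,T)$ be a position and let $q\notin T$. Then $\mathcal L$ can be enlarged, without changing the leaders on $Q$, so that $(\mathcal L,Q\cup\{q\},T)$ is a position.*

If $M(q)\le0$, take a rational affine function $\ell$ that is negative on $T$ and positive at $q$. Add $\varepsilon\ell$, where the rational $\varepsilon>0$ is so small that $\varepsilon\ell<M$ on $Q$. If $M(q)>0$ and a member leads at $q$, add nothing. In the remaining case, $M(q)>0$ and several members attain this value. Their mean $\ell$ is negative on $T$. It is less than $M$ on $Q$, where only one member attains $M$ at each point. Add $(1+\varepsilon)\ell$, with $\varepsilon>0$ rational and so small that this function is still less than $M$ on $Q$. This proves (B).

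*Step 2: Two games.* For a box $B\subset R^d$ we use regions of two types:

$$T^\tau(B):=\{x\mid 0\le x_1\le1,\ \ 0\le x_2\le\tau x_1,\ \ x'\in x_1B\},\qquad 0<\tau\le1,$$

$$T_b(B):=\{x\mid 0\le x_2\le x_1\le1,\ \ x'-x_1b\in x_2B\},\qquad b\in R^d.$$

Both are compact and convex, and both shrink with $B$. The *core* of $T^\tau(B)$ is $\{0\}$. The core of $T_b(B)$ is the segment $S_b$ from $0$ to $z_b:=(1,0,b)$. Each core lies in its region and in the plane $x_2=0$. A point of the region outside the core determines a vector $u\in B$, namely $u=x'/x_1$ for the first type and $u=(x'-x_1b)/x_2$ for the second.

A *game* starts from a position whose region has one of these types. We run the procedure on a given input and answer each query $q$ as follows.

- If $q$ is in the core, we report the value and derivatives of $\ell_0$.
- Otherwise we replace one side of $B$ by its first or last third, so that $q$ is outside the new region. This is possible because the two thirds are disjoint. The sides are taken in cyclic order. We then apply (B), and report the value and derivatives of the leader at $q$.

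Every reported function remains the leader at the point where it was reported.

After $j$ queries, the shortest side of $B$ is at least a constant times $3^{-j/d}$. Consider the point of the region with $x_1=1/2$, $x_2=\tau/4$ and $u$ equal to the center of $B$, taking $\tau=1$ for the second type. Near this point $u$ is a Lipschitz function of $x$, uniformly in $j$. Hence the part of the region where $x_2>0$ contains a cube of side $r_j:=c_0\,3^{-j/d}$, with $c_0\in(0,1]$ independent of $j$.

By (A), the first $j$ answers are those of some $g\in\mathcal G$ whose feasible set contains that cube. If the game never ended, we would have $k(r_j)\ge j$ for all $j$. Since $k$ is nonincreasing, this would imply (4.1). Thus *every game ends*. Its output equals the value of $P_g$ at the input, for every $g\in\mathcal G$ that agrees with the answers given.

*Step 3: A common Lipschitz constant.* Start with the smallest family, with $Q=\emptyset$, and with the region $T^1([-1,1]^d)$. Play successive games whose inputs are $0$ and the vertices of $[-4,4]^n$. Each game begins where the preceding one ended. Let $(\mathcal L_1,Q_1,T^1(B_1))$ be the final position. Let $V_0$ be the output at $0$, and let $V'$ be the largest output at a vertex.

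For any $g\in\mathcal G$ that agrees with these answers, convexity gives $2V_0-V'\le P_g\le V'$ on $[-4,4]^n$. So there is a number $\Lambda>0$, the same for all such $g$, for which

$$(4.2)\qquad P_g(0)=V_0,\qquad |P_g(x)-P_g(y)|\le\Lambda\|x-y\|_\infty\quad\text{for } x,y\in[-2,2]^n.$$

*Step 4: A gap on a dense set.* Let $b\in B_1$. Then $T_b(B_1-b)\subset T^1(B_1)$, because $x_1b+x_2(u-b)\in x_1B_1$ whenever $u\in B_1$ and $0\le x_2\le x_1$. For each $b$ separately, play the game with input $z_b$ from the position $(\mathcal L_1,Q_1,T_b(B_1-b))$. Denote its final family, its final finite set and its output by $\mathcal L_b$, $Q_b$ and $V_b$.

By (A), some $g\in\mathcal G$ agrees with this game and with Step 3, and has $g(z_b)=0$. For this $g$, the point $z_b$ solves (1.1), since $f(z_b)=0$. The point $0$ does not. Exactness gives $V_b<V_0$.

For a family $\mathcal L$ and a positive integer $j$, let $Q(\mathcal L,j)$ be the set of points of norm at most $j$ at which some member exceeds zero and every other member by at least $1/j$. This set is compact. For each $b\in B_1$ there is a $j$ such that

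$$(4.3)\qquad Q_b\subset Q(\mathcal L_b,j),\qquad V_b\le V_0-1/j .$$

There are only countably many families. By Baire's theorem, there are a family $\mathcal L_2$ and an integer $j$ for which

$$D:=\{b\in B_1\mid \mathcal L_b=\mathcal L_2\text{ and (4.3) holds}\}$$

is dense in some nonempty open set $O\subset B_1$.

*Step 5: The contradiction.* Fix $b^0\in D\cap O$. All members of $\mathcal L_2$ other than $\ell_0$ are negative on $S_{b^0}$. They are therefore negative on $T^\tau(B_2)$ for a sufficiently small $\tau$ and a sufficiently small box $B_2\subset O$ centered at $b^0$. We also require the sides of $B_2$ to be at most $1/(2j\Lambda)$.

Play a new game with input $z_{b^0}$ from the position $(\mathcal L_2,Q(\mathcal L_2,j),T^\tau(B_2))$. The core is now $\{0\}$, so the answers need not be those given for this input in Step 4. Let $(\mathcal L_3,Q_3,T^\tau(B_3))$ be the final position and let $V$ be the output. We estimate $V$ by means of two different programs.

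First choose $b\in D\cap B_3$. In the game for this $b$ in Step 4, every query lay in $Q(\mathcal L_2,j)$ or in $S_b$. The leaders on $Q(\mathcal L_2,j)$ have not changed. On $S_b$ the function $\ell_0$ still leads, because $S_b\subset T^\tau(B_3)\cap\{x_2=0\}$. The answers of Step 3 are also preserved, since $Q_1\subset Q_b$. By (A), a single $g\in\mathcal G$ agrees with Step 3, with the game for $b$, and with the new game. From (4.2) and (4.3),

$$(4.4)\qquad V\le V_b+\Lambda\|b-b^0\|_\infty\le V_0-\frac1{2j}.$$

Second, choose a rational $\zeta$ with $0<\zeta<1/(2j\Lambda)$. Add to $\mathcal L_3$ the functions $\varepsilon(\pm x_i-\zeta)$, where the rational $\varepsilon>0$ is so small that the leaders on $Q_3$ are unchanged. The function $\ell_0$ still leads at $0$, and $M<0$ at $(0,x_2,0)$ for small $x_2>0$. All queries of Step 3 and of the new game lie in $Q_3\cup\{0\}$. So (A) gives a $g\in\mathcal G$ that agrees with both, and whose feasible set lies in $[-\zeta,\zeta]^n$. This program has a solution $z$, and $z$ minimizes $P_g$. By (4.2),

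$$V=P_g(z_{b^0})\ge P_g(z)\ge V_0-\Lambda\zeta>V_0-\frac1{2j}.$$

This contradicts (4.4). □

We turn to functions with additional variables. The usual way to keep a formula convex for all convex $g$ is to make it nondecreasing in the values of $g$. Let $n\ge1$, $m=1$ and $X=R^n$, and now fix $f(x):=\|x\|^2$. A *monotone formula in $N$ variables* has the form

$$(4.5)\qquad E_g(z)=\Phi\big(z,\ g(\pi_0(z)),\dots,g(\pi_k(z))\big),\qquad z\in Z\subset R^N.$$

Here the maps $\pi_j:Z\to R^n$ are rational, and $\Phi(z,\cdot)$ is real-valued, continuous and nondecreasing in each argument. None of $Z$, $\pi_j$ and $\Phi$ depends on $g$.

We call the formula *stably exact for $g$* if $E_g$ has a minimizer, and $\pi_0(z^i)$ converges to the solution of (1.1) for every minimizing sequence $z^i$ of $E_g$. The functions (2.9) and (3.2) are monotone formulas, with $\pi_0=x$ and $\pi_0=\xi/s$ respectively. Under the hypotheses of Theorems 2.2 and 3.1(a) they are stably exact. Indeed, along a minimizing sequence, (2.5) gives $g(\pi_0(z^i))_+\to0$ and $\limsup\|\pi_0(z^i)\|^2\le f^*$.

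**4.2 Theorem** (Requirements on monotone formulas) In each statement $g$ ranges over maxima of finitely many affine functions.

(a) If a monotone formula is stably exact for all $g$ that satisfy (1.2) and have feasible sets in $[-2,2]^n$, then $N\ge2n$.

(b) No monotone formula is stably exact for all $g$ with nonempty feasible sets in $[-2,2]^n$.

(c) Suppose that $Z$ is convex, $\pi_0$ is affine, and every $E_g$ is convex. Then the formula is not stably exact for all $g$ that satisfy (1.2).

**Proof** Parts (a) and (b) rest on one observation. Let the feasible set of $g$ have an interior, let $\bar x$ be the solution, and suppose that a minimizer $\bar z$ of $E_g$ satisfies

$$(4.6)\qquad g(\pi_j(\bar z))\ge0,\qquad j=0,\dots,k.$$

Choose $\tilde g(x)=\|x-x^0\|_\infty-\rho$, with $\rho>0$, so that the cube $K:=\{\tilde g\le0\}$ lies in that interior and misses $\bar x$. For $\varepsilon>0$ put $g_\varepsilon:=\max\{g,\varepsilon\tilde g\}$. Its feasible set is $K$, and it satisfies (1.2) if $g$ does.

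If the formula is stably exact for $g_\varepsilon$, then $E_{g_\varepsilon}$ has a minimizer $z_\varepsilon$, and $\pi_0(z_\varepsilon)\in K$. By monotonicity, continuity and (4.6),

$$E_g(z_\varepsilon)\le E_{g_\varepsilon}(z_\varepsilon)\le E_{g_\varepsilon}(\bar z)\longrightarrow E_g(\bar z)\qquad(\varepsilon\downarrow0).$$

The points $z_\varepsilon$ thus give a minimizing sequence of $E_g$ whose images under $\pi_0$ stay away from $\bar x$. So the formula is not stably exact for $g$. It remains to produce (4.6) in each of the two cases.

(a) Suppose that $N<2n$. Any $2n$ rational functions of $N$ variables are algebraically dependent. Multiplying together one relation for each $j$, we obtain a nonzero polynomial $\Pi$ with

$$\Pi(\pi_0(z),\pi_j(z))=0\qquad\text{for all } z\in Z \text{ and all } j.$$

Choose $\bar x\ne0$ in $(-1,1)^n$ such that $w\mapsto\Pi(\bar x,\bar x+w)$ is not the zero polynomial. Choose $w^0$ with $\bar xw^0>0$ at which the nonzero homogeneous part of lowest degree of this polynomial does not vanish. For all small $w\ne0$ in a narrow cone about $w^0$, we then have $\Pi(\bar x,\bar x+w)\ne0$ and $\bar xw>0$.

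Take an $n$-dimensional simplex in $[-2,2]^n$ with vertex $\bar x$, all of whose other points have this form $\bar x+w$. Let $g$ be the maximum of the affine functions defining its facets. Then (1.2) holds, and the solution is $\bar x$. A minimizer $\bar z$ must have $\pi_0(\bar z)=\bar x$. Hence no $\pi_j(\bar z)$ lies in the interior of the simplex, and (4.6) holds.

(b) Take $g(x)=(\|x\|_\infty-1)_+$, for which (4.6) always holds.

(c) Suppose the contrary, and let $g\equiv-1$, so that the solution is $0$. Fix $z^0\in Z$. For $x^0\ne0$ put

$$g_\varepsilon(x):=\max\{-1,\ \varepsilon\, x^0(x^0-x)\}.$$

This function satisfies (1.2), and the corresponding solution is $x^0$. A minimizer $z_\varepsilon$ of $E_{g_\varepsilon}$ has $\pi_0(z_\varepsilon)=x^0$, and

$$E_g(z_\varepsilon)\le E_{g_\varepsilon}(z_\varepsilon)\le E_{g_\varepsilon}(z^0)\longrightarrow\Phi(z^0,0,\dots,0)\qquad(\varepsilon\downarrow0).$$

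The limit does not depend on $x^0$. So the convex function $x\mapsto\inf\{E_g(z)\mid\pi_0(z)=x\}$ is finite and bounded above on $R^n$, and is therefore constant. Hence $E_g$ has a minimizing sequence along which $\pi_0=x^0\ne0$, a contradiction. □

By part (a), the function (2.9) with $c=4n+1$ has the least possible number of variables in its class. Part (b) explains why linear constraints with no strictly feasible point are kept in $X$. Part (c) explains why Theorem 3.1, which assumes no bound, recovers the solution as a quotient.

## 5. An Application: The Big-M Method Without M

The big-M method adds artificial variables so that a starting point is at hand, and charges a large price $M$ for them. Mangasarian [14, Section 4] identified this price with the parameter of (1.3). Theorem 2.2 allows the price to be one. Consider

$$(5.1)\qquad\begin{aligned}&\text{minimize}&& a+b+\sqrt{a^2+b^2}+ez\\ &\text{subject to}&& f(x)-c\le a,\quad g(x)\le z,\quad z\ge0,\quad x\in X,\\ &&& f(y)-c\le b,\quad g(y)\le be,\quad y\in X.\end{aligned}$$

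This is a convex program. Any $x$ and $y$ in $X$ can be completed to a point that satisfies all its inequalities strictly, by taking $a$, $b$ and $z$ large.

**5.1 Corollary** Let $f$ and $g$ be convex, let (1.2) hold, and let $c>f^*$. Then the $x$-part of every solution of (5.1) solves (1.1). Conversely, every solution of (1.1) arises in this way, provided that the solution set is bounded, or that $f$ and $g$ are affine and $X$ is polyhedral.

**Proof** Take $p=2$. For fixed $x$ and $y$, monotonicity of $\omega$ shows that the objective of (5.1) attains its least value at

$$a=f(x)-c,\qquad b=h(y),\qquad z=g(x)_+.$$

That value is $E(x,y)$. The assertions now follow from Theorem 2.2, once we know that $h$ attains its minimum for a solvable linear program. In that case $h$ is polyhedral, and $h\ge f^*-c$ on the polyhedron $X$. So its minimum is attained. □

If no number $c$ is known, the same construction applies to (3.2).

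The formulation does not make the work of phase I disappear, and Corollary 2.3 shows how the threshold enters the accuracy required. It does place both phases in one convex minimization, which can be written down before anything is known about the multipliers.
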